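# Optimal Estimation of the CVaR without a Domain of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Peaks-over-threshold estimators of the conditional value-at-risk (CVaR) can be far more accurate than the sample average, but their guarantees require the tail to converge to a generalized Pareto distribution (GPD), usually at a prescribed rate. We determine what extrapolation can achieve when the tail only obeys power-law bounds and need not converge to anything. The results cover extreme levels for light and heavy tails, and fixed levels for tails of infinite variance. We first show that any estimator which improves the rate of the sample average on GPD tails must fail badly at some sample sizes, even for a regularly varying distribution. We therefore average the risk over the logarithm of the sample size. For this criterion we construct a single estimator that is asymptotically minimax, with the exact constant, over all closed scale-invariant tail models at once. It is never worse than the sample average, and it is strictly better for every heavy tail in the class. Except for very short tails, its relative risk vanishes whenever the dynamical system obtained by zooming into the tail has zero entropy. The classical extreme value condition is the special case in which this system converges to a fixed point. For a family of piecewise Pareto tails, zero entropy is also necessary.

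## 1 Introduction

The *conditional value-at-risk* (CVaR) of a loss at level $\alpha$ is its mean over the worst fraction $1-\alpha$ of outcomes. The standard estimator, the *sample average* (SA), is unreliable when few observations fall in that fraction, and also when the loss has infinite variance. In both cases its error is driven by a handful of the largest observations. The *peaks-over-threshold* (POT) method replaces these observations by a fitted *generalized Pareto distribution* (GPD).

Troop et al. (2021) developed a bias-corrected POT estimator and asked exactly when POT is superior to SA. They suggested that it always is at high levels when the variance is infinite, and they called for an estimator that can be used when little is known about the distribution. The usual theory cannot settle these questions, because it starts from two hypotheses:

1. The rescaled tail converges to a GPD.
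2. The threshold is matched to the speed of that convergence.

In this paper we drop both hypotheses, identify the smallest achievable risk, and give one estimator that attains it.

**Related work.** Tail extrapolation for infinite-variance means and CVaRs was studied by Peng (2001) and Necir et al. (2010). Daouia et al. (2025) treat the extreme CVaR in a general domain of attraction. For the tail index there are sharp minimax bounds (Drees, 2001), adaptive thresholds (Boucheron and Thomas, 2015; Lederer et al., 2025) and honest confidence sets (Zhou, 2026). Müller and Wang (2017) use a fixed number of order statistics. All of these works assume a domain of attraction, and most also assume a second-order condition. Without such structure, Bartl and Eckstein (2024) study optimal nonparametric CVaR estimation. Dang et al. (2023) show that, at a given sample size, median-of-means cannot be improved by more than a constant factor at both a distribution and its neighbours.

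Our method combines ideas from several areas. Comparing extreme value procedures on smaller subsamples goes back to Hall (1990). The closest precursor of our backtest is Gandy et al. (2022), who score quantile predictors at equally extreme levels. Our tail condition is of the stochastic compactness type of de Haan and Resnick (1984), and our Poisson integral for the SA error follows Csörgő et al. (1988). Logarithmic averaging is familiar from almost sure limit theory (Berkes et al., 2002). Our tangent laws adapt the tangent measure distributions of fractal geometry (Mörters and Preiss, 1998; Hochman, 2010). Attaining a stationary Bayes risk without knowing the process is the theme of universal prediction (Ornstein, 1978; Algoet, 1994; Györfi et al., 1999). To our knowledge, exact optimality for tail extrapolation outside a domain of attraction, and its link with entropy, are new.

**Major contributions.** First, we prove that no estimator can gain in rate on GPD tails and remain safe at every sample size. We then replace the GPD limit by a *tangent law*, which exists for every distribution in our class. Our main result, Theorem 5.2, shows that the tangent law determines the optimal risk constant, and that one estimator attains this constant with no knowledge of the tail. Finally, we show that this estimator strictly improves on SA for every heavy tail in the class, and improves by an unbounded factor under zero entropy.

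Section 2 gives the setting and Section 3 the impossibility result. Section 4 introduces tangent laws. Section 5 constructs the estimator and establishes its optimality. Section 6 compares it with SA, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Let $X_1,X_2,\dots$ be i.i.d. losses with cdf $F$. Write $X_{(1,n)}\le\dots\le X_{(n,n)}$ for the order statistics and $U(t)=\inf\{x:F(x)\ge 1-1/t\}$ for $t>1$.

**Definition 2.1 (Conditional value-at-risk).** The CVaR at level $\alpha\in(0,1)$ is
$$\frac1{1-\alpha}\int_0^{1-\alpha}U(1/u)\,du .$$

At sample size $n$ the target $c_n=c_n(F)$ is the CVaR at a given level $\alpha_n$. Let $\tau_n=n(1-\alpha_n)$.

**Assumption 2.1.** $\liminf\alpha_n>0$ and $\tau_n\to\tau\in(0,\infty]$.

Fixed and intermediate levels have $\tau=\infty$. Extreme levels have $\tau<\infty$. The SA estimator $S_n$ is the CVaR at level $\alpha_n$ of the empirical distribution. An *estimator* is any sequence $T=(T_n)$ of measurable functions $T_n(X_1,\dots,X_n)$.

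**Definition 2.2 (Relative risk).** With $s_n=\mathbb E|S_n-c_n|$, the relative risk of $T$ is
$$r_n(T,F)=\mathbb E|T_n-c_n|/s_n .$$

Recall that $F$ is in the maximum domain of attraction $\mathrm{MDA}(H_\xi)$ if and only if $(U(tx)-U(t))/a(t)\to(x^\xi-1)/\xi$ for some positive function $a$ (de Haan and Ferreira, 2006). For smooth $U$, the first- and second-order auxiliary functions are $a(t)=tU'(t)$ and $A(t)=ta'(t)/a(t)-\xi$. We replace the limit by two inequalities.

**Assumption 2.2.** $\mathbb E|X_1|<\infty$, and there are constants $\lambda>1$, $C_0\ge1$, $t_0>1$ and $\xi_-\le\xi_+<1$ such that $b(t)=U(\lambda t)-U(t)$ satisfies
$$b(t)>0,\qquad C_0^{-1}x^{\xi_-}\le \frac{b(tx)}{b(t)}\le C_0\,x^{\xi_+}\qquad(x\ge1) \tag{1}$$
for all $t\ge t_0$. If $\tau=\infty$, we also require $\xi_->1/2$.

Both assumptions are in force throughout, and our estimator uses none of the constants in (1). By Potter's bounds, Assumption 2.2 holds for every integrable $F\in\mathrm{MDA}(H_\xi)$ with $\xi<1$, provided $\xi>1/2$ when $\tau=\infty$. It also admits lattice distributions, and tails whose local shape parameter fluctuates forever.

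## 3 Limits of Extrapolation

One would like an estimator that gains on GPD tails and loses little elsewhere. The next theorem rules this out, even under the tail assumptions of Troop et al. (2021).

**Theorem 3.1.** *Let $\xi\in(0,1)$, with $\xi>1/2$ if $\tau=\infty$. Suppose that $(T_n-c_n)/s_n\to0$ in probability whenever $F$ is bounded below and, above some threshold, is exactly a GPD with shape in $(\xi,1)$. Then there are $F\in\mathrm{MDA}(H_\xi)$ and $n_j\to\infty$ such that*
$$\min_{n_j\le n\le jn_j}\mathbb P\big(|T_n-c_n|>j\,s_n\big)\to1\qquad(j\to\infty).$$
*The function $A$ of this distribution is positive, slowly varying and tends to zero.*

The theorem applies to every threshold rule and every bias correction. Some sample sizes must therefore be given up. We use the scale-invariant criterion, in which every order of magnitude of $n$ has the same weight.

**Definition 3.1 (Average relative risk).**
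$$\bar r_N(T,F)=\frac1{\log N}\sum_{n\le N}\frac{r_n(T,F)}n,\qquad R(T,F)=\limsup_{N\to\infty}\bar r_N(T,F).$$

Thus $R(S,F)=1$. If $R(T,F)=0$, then $r_n(T,F)\to0$ along a set of sample sizes of logarithmic density one.

## 4 Tangent Laws

We now describe what takes the place of the GPD. Fix the constants in (1) and a nonnegative function $\varphi_0\in C_c^1(0,\infty)$ with $\varphi_0\ge1$ on $[1/\lambda,1]$. This function only serves to fix a unit of scale.

**Definition 4.1 (Profile).** A profile is a Radon measure $\mu$ on $(0,\infty)$ such that $\int\varphi_0\,d\mu=1$ and $b_\mu(t)=\mu((1/(\lambda t),1/t])$ satisfies (1) for all $t>0$. The set of profiles, with the vague topology, is $\mathcal K$. The *zoom* by a factor $x>0$ is
$$(\Theta_x\mu)(B)=\frac{\mu(B/x)}{\int\varphi_0(xu)\,\mu(du)} .$$
A probability measure on $\mathcal K$ is *stationary* if it is invariant under every $\Theta_x$.

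The *GPD profile* of shape $\xi$ is proportional to $u^{-\xi-1}du$. It is a fixed point of the zoom.

Encode $F$ by the measure $\mu^F((u,v])=U(1/u)-U(1/v)$ on $(0,1)$. Fix $\bar p<1$ with $\bar p>\limsup(1-\alpha_n)$. For $t$ at least some large $t_*$, let
$$d(t)=\int\varphi_0(tu)\,\mu^F(du),\qquad \mu_t(B)=\frac{\mu^F\big((B/t)\cap(0,\bar p]\big)}{d(t)} .$$
This is the shape of the tail as seen by the largest observations in a sample of size $t$.

**Definition 4.2 (Tangent law).** The set $\Pi(F)$ of tangent laws of $F$ consists of the weak limit points of
$$\pi_N=\frac1{\log N}\sum_{t_*\le n\le N}\frac{\delta_{\mu_n}}n .$$

Conversely, a profile $\mu$ and a location and scale $\theta\in\mathbb R\times(0,\infty)$ define a distribution $F_{\theta,\mu}$ by
$$U(1/u)=\theta_1+\theta_2\,\mu((u,1])/b_\mu(1),\qquad 0<u<1 .$$
It satisfies Assumption 2.2, and its $\mu_t$ is the restriction of $\Theta_t\mu$ to $(0,\bar pt]$.

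**Theorem 4.1.** *$\Pi(F)$ is a nonempty compact set of stationary laws. If $F\in\mathrm{MDA}(H_\xi)$, its only element is the point mass at the GPD profile. If $\pi$ is stationary and ergodic, then $\Pi(F_{\theta,\mu})=\{\pi\}$ for $\pi$-almost every $\mu$.*

Each stationary law defines a limiting estimation problem. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process and let $\mathcal N(u)=\#\{i:\Gamma_i<u\}$. Define
$$Y_i(\mu)=\mu((\Gamma_i,\Gamma_{i+1}]),\qquad Z(\mu)=\int\big[\mathcal N(u)\wedge\tau-u\wedge\tau\big]\,\mu(du),\qquad z(\mu)=\mathbb E|Z(\mu)| .$$
The sequence $Y=(Y_i)$ is the limit of the top spacings of the sample, and $Z$ is the limit of the SA error. Call a Borel function $h:[0,\infty)^{\mathbb N}\to\mathbb R$ *homogeneous* if $h(xy)=xh(y)$ for all $x>0$.

**Definition 4.3 (Value).** The value of a stationary law $\pi$ is
$$V(\pi)=\inf_{h\text{ homogeneous}}\int v(h,\mu)\,\pi(d\mu),\qquad v(h,\mu)=\frac{\mathbb E|Z(\mu)-h(Y(\mu))|}{z(\mu)} .$$

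In words, $V(\pi)\in[0,1]$ is the fraction of the SA error that cannot be predicted from the spacings by someone who knows $\pi$.

## 5 Backtested Estimator

A large sample reveals almost exactly how any estimator would have performed at much smaller sample sizes. We use this information to weight a list of candidates.

### 5.1 Construction

Let $\mathcal G$ be the countable set of functions
$$g(y)=\Sigma\cdot P(y_1/\Sigma,\dots,y_k/\Sigma),\qquad \Sigma=y_1+\dots+y_k,$$
where $k\ge1$, $P$ is a polynomial with rational coefficients, and $g=0$ when $\Sigma=0$. With spacings $\Delta_{n,i}=X_{(n-i+1,n)}-X_{(n-i,n)}$, let $T_n^g=S_n-g(\Delta_n)/\tau_n$ for $n>k$, and $T^g_n=S_n$ otherwise.

Fix a list $T^1,T^2,\dots$ that contains every $T^g$ and any other estimators of interest, such as POT estimators with different threshold rules. Each member is to appear infinitely often. Fix also a *preferred* estimator $T^0$, which may be $S$.

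For $j<n$ let $D_{n,j}=(X_{(n,n)}-X_{(n-j,n)})/\tau_n$. Write $[T]_{n,j}$ for the point of $[S_n-jD_{n,j},\,S_n+jD_{n,j}]$ nearest to $T_n$, and $[T]_j$ for the resulting estimator, set equal to $S_n$ when $n\le j$.

Group the sample sizes into rounds $I_m=\{n:2^{m^2}\le n<2^{(m+1)^2}\}$, $m\ge1$, and let $J_m=\lceil\log(m+1)\rceil$. For $n\in I_m$, let $\tilde c_n$ be the empirical CVaR at level $\alpha_n$ of the first $4^mn$ observations. Split these into $4^m$ blocks of size $n$, with SA estimates $S_n^{(i)}$, and let $\tilde s_n=4^{-m}\sum_i|S_n^{(i)}-\tilde c_n|$. The *score* of an estimator $T$ in round $m$ is
$$\hat L_m(T)=\sum_{n\in I_m}\frac1n\left(\frac{|T_n-\tilde c_n|}{\tilde s_n}\wedge m^{1/8}\right),$$
with $x/0=\infty$. It uses fewer than $2^{(m+2)^2}$ observations, so it is available in round $m+2$.

**Definition 5.1 (Backtested estimator).** Let $\hat\ell_{m,j}=\hat L_m([T^j]_j)$ for $j\le J_m$, and $\hat\ell_{m,j}=0$ otherwise. Let $w_1=w_2=(1,0,\dots)$, and let $w_{m+2}$ be the Euclidean projection of $w_m-m^{-3/2}\hat\ell_m$ onto the probability vectors supported on $\{1,\dots,J_{m+2}\}$. Set $\hat c_1=S_1$ and, for $n\in I_m$,
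$$\hat c_n=\begin{cases}[T^0]_{n,J_m}&\text{if }\sum_{i\le m-2}\hat L_i(T^0)\le m,\\[2pt] \sum_{j\le J_m}w_{m,j}\,[T^j]_{n,j}&\text{otherwise.}\end{cases}$$

The weights follow the online gradient method of Zinkevich (2003). Odd and even rounds are interleaved to handle the delay, as in Weinberger and Ordentlich (2002).

### 5.2 Optimality

The first result is an oracle inequality with leading constant one.

**Theorem 5.1.**

(i) *For every $T$ on the list, $\bar r_N(\hat c,F)\le\bar r_N(T,F)+o(1)$.*

(ii) *If $\mathbb E\big[(|T^0_n-c_n|/s_n)\wedge1\big]=O(1/\log n)$, then $\mathbb P(\hat c_n=T_n^0)\to1$.*

Whenever the preferred estimator works as well as (ii) requires, $\hat c$ inherits its rate, limit law and confidence intervals.

We now compare $\hat c$ with all estimators. For a nonempty closed zoom-invariant set $\Omega\subset\mathcal K$, let $\mathcal F(\Omega)$ be the set of distributions satisfying Assumption 2.2 for which all limit points of $\mu_t$, as $t\to\infty$, lie in $\Omega$. A single GPD profile corresponds to a domain of attraction. Larger sets allow periodic tails, or a local shape parameter that is only known to stay in an interval.

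**Theorem 5.2.**

(i) *For every $F$,*
$$R(\hat c,F)\le\max_{\pi\in\Pi(F)}V(\pi).$$

(ii) *For every $\Omega$ as above,*
$$\sup_{F\in\mathcal F(\Omega)}R(\hat c,F)\;=\;\inf_T\sup_{F\in\mathcal F(\Omega)}R(T,F)\;=\;\max\{V(\pi):\pi\text{ stationary},\ \pi(\Omega)=1\}.$$

(iii) *Let $\pi$ be stationary and ergodic, and let $T$ be any estimator. For $(\mathrm{Lebesgue}\otimes\pi)$-almost every $(\theta,\mu)$,*
$$R(\hat c,F_{\theta,\mu})=V(\pi)\le R(T,F_{\theta,\mu}).$$

The competitors in (ii) and (iii) may be designed with full knowledge of $\Omega$ or $\pi$, and they need not be equivariant. Under this criterion, nothing is lost by not knowing the tail model. Note that the supremum in (ii) is taken after the limit in $N$.

## 6 Comparison with the Sample Average

It remains to find out how much is gained. The *entropy* of a stationary law is the Kolmogorov–Sinai entropy of the map $\Theta_e$.

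**Theorem 6.1.** *Let $\pi$ be stationary.*

(i) *If $\xi_->0$, then $V(\pi)<1$.*

(ii) *If $\xi_->-1/2$ and $\pi$ has zero entropy, then $V(\pi)=0$.*

(iii) *If $\tau<\infty$ and $\pi$ is the point mass at the GPD profile of shape $\xi$, then $V(\pi)=0$ if and only if $\xi\ge-1/2$.*

The value $-1/2$ is the familiar boundary from endpoint estimation (Smith, 1985). Combining Theorems 4.1, 5.2 and 6.1 gives the following.

**Corollary 6.1.** *For every $F$ we have $R(\hat c,F)\le1$, and the inequality is strict if $\xi_->0$. Moreover, $R(\hat c,F)=0$ in each of these cases:*

(a) *$\tau=\infty$ and $F\in\mathrm{MDA}(H_\xi)$ with $1/2<\xi<1$;*

(b) *$\tau<\infty$ and $F\in\mathrm{MDA}(H_\xi)$ with $-1/2\le\xi<1$;*

(c) *$\xi_->-1/2$ and every tangent law of $F$ has zero entropy.*

Cases (a) and (b) need no second-order condition. Case (c) includes distributions in no domain of attraction. By Abramov (1959), the entropy of $\Theta_x$ is $|\log x|$ times that of $\Theta_e$. Hence the entropy is zero if a single $\Theta_x$, $x\neq1$, fixes all limit profiles. Examples are:

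- the St. Petersburg laws $\mathbb P(X=2^{\xi k})=2^{-k}$, $k\ge1$, with $1/2<\xi<1$;
- the geometric distribution, at extreme levels;
- a tail with drifting shape $ta'(t)/a(t)=\frac34+\frac18\sin\log\log t$.

The entropy condition cannot be dropped. Let $\xi\in(0,1)$, with $\xi>1/2$ if $\tau=\infty$, and choose $\beta$ with $\beta^{1-\xi}>2$. Let $(\omega_k)_{k\in\mathbb Z}$ be a stationary ergodic sequence in $\{1,2\}$. Let $\zeta$ be independent of it and uniform on $[0,1)$, and put $u_k=\beta^{\zeta-k}$. Consider the piecewise Pareto measure
$$\mu(du)=\omega_k\,u^{-\xi-1}du\quad\text{on }(u_{k+1},u_k],\qquad k\in\mathbb Z. \tag{2}$$
Zooming translates $\zeta$, and $\Theta_\beta$ shifts $\omega$. The law $\pi$ of the normalized measure is therefore stationary and ergodic.

**Theorem 6.2.** *For this law, $V(\pi)=0$ if and only if $\omega$ has zero entropy.*

All the corresponding distributions have $1-F(x)\asymp x^{-1/\xi}$. If $\omega$ is a Sturmian or Thue–Morse process, $\hat c$ improves on SA by an unbounded factor. If $\omega$ is coin tossing, then almost surely it improves by a constant factor, and no estimator improves by more.

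## 7 Conclusion

We have found the optimal risk for CVaR estimation under power-law bounds alone, and one estimator that attains it in every closed scale-invariant model. Extrapolation succeeds when the tail is predictable from one scale to the next. Convergence to a GPD is the simplest way for this to happen.

The results are asymptotic in $\log n$, and we make no claim about finite-sample performance. At fixed levels the theory covers only $\xi_->1/2$. If instead $X_1$ has a finite moment of order above two, then $|\hat c_n-S_n|\le J_mD_{n,J_m}=o_p(n^{-1/2})$, so $\hat c$ is equivalent to SA. The cases in between remain open, as does the construction of confidence intervals of optimal length under Assumption 2.2.

## References

Abramov, L. M. (1959). On the entropy of a flow. *Dokl. Akad. Nauk SSSR* 128.

Algoet, P. H. (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory* 40.

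Bartl, D. and Eckstein, S. (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

Berkes, I., Csáki, E., Csörgő, S. and Megyesi, Z. (2002). Almost sure limit theorems for sums and maxima from the domain of geometric partial attraction of semistable laws. In *Limit Theorems in Probability and Statistics I*.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* 9.

Csörgő, S., Haeusler, E. and Mason, D. M. (1988). A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. *Adv. Appl. Math.* 9.

Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2025). Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. TSE Working Paper 1565.

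de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

de Haan, L. and Resnick, S. I. (1984). Asymptotically balanced functions and stochastic compactness of sample extremes. *Ann. Probab.* 12.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29.

Gandy, A., Jana, K. and Veraart, A. (2022). Scoring predictions at extreme quantiles. *AStA Adv. Stat. Anal.* 106.

Györfi, L., Lugosi, G. and Morvai, G. (1999). A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory* 45.

Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *J. Multivariate Anal.* 32.

Hochman, M. (2010). Dynamics on fractals and fractal distributions. arXiv:1008.3731.

Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

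Mörters, P. and Preiss, D. (1998). Tangent measure distributions of fractal measures. *Math. Ann.* 312.

Müller, U. K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. *J. Amer. Statist. Assoc.* 112.

Necir, A., Rassoul, A. and Zitikis, R. (2010). Estimating the conditional tail expectation in the case of heavy-tailed losses. *J. Probab. Stat.*

Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel J. Math.* 30.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* 52.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72.

Takahashi, Y. (1990). Absolute continuity of Poisson random fields. *Publ. Res. Inst. Math. Sci.* 26.

Troop, D., Godin, F. and Yu, J. Y. (2021). Bias-corrected peaks-over-threshold estimation of the CVaR. arXiv:2103.05059.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

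Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory* 48.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs

The positive constants $C,c$ may change from line to line. Fix $\gamma\in(1,2]$ with $\gamma\xi_+<1$, let $\kappa=1-1/\gamma$, and write $\|\cdot\|$ for the $L^\gamma$ norm. We take $X_i=U(1/\eta_i)$ with $\eta_i$ i.i.d. uniform on $(0,1)$. We use two classical facts.

- *Von Bahr and Esseen (1965).* Independent centered variables satisfy $\mathbb E|\sum W_i|^\gamma\le2\sum\mathbb E|W_i|^\gamma$.
- *Takahashi (1990).* Suppose two Poisson processes have intensity densities with $\iota_1dx\ll\iota_0dx$ and $\int(\sqrt{\iota_1}-\sqrt{\iota_0})^2dx<\infty$. Then the law of the first is absolutely continuous with respect to that of the second.

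### A.1 Preliminary lemmas

Let $\mathcal M$ be the set of Radon measures on $(0,\infty)$ with
$$\mu((u/\lambda,u))\le C_1\max(u^{-\xi_-},u^{-\xi_+})\qquad(u>0). \tag{3}$$
It is compact and metrizable in the vague topology.

**Lemma A.1.** *If $C_1$ is large enough, $\mathcal M$ contains $\mathcal K$ and every $\mu_t$. The set $\mathcal K$ is compact and contains all limit points of $\mu_t$ as $t\to\infty$. The zoom is jointly continuous. If $t_k\to\infty$, $\mu_{t_k}\to\mu$ and $x_k\to x>0$, then $\mu_{x_kt_k}\to\Theta_x\mu$.*

*Proof.* Finitely many intervals $(u/\lambda,u]$ cover the support of $\varphi_0$. So (1) gives $d(t)\asymp b(t)$, and likewise $b_\mu(1)\asymp1$ on $\mathcal K$. The latter implies (3) for profiles.

For $u\le t/t_0$ we have $\mu_t((u/\lambda,u])\le b(t/u)/d(t)$, which gives (3). For $t/t_0<u\le\lambda t$ this mass is at most $C/d(t)\le Ct^{-\xi_-}\le Cu^{-\xi_-}$. For larger $u$ it is zero.

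The inequalities (1), multiplied out, pass to a vague limit $\mu$ when the endpoints involved are not atoms. They then hold everywhere by left-continuity of $b_\mu$. Since $\int\varphi_0d\mu=1$, they force $b_\mu>0$. Hence $\mathcal K$ is closed and contains the limit points. The last two claims hold because $\varphi(x_k\cdot)\to\varphi(x\cdot)$ uniformly, with supports in a fixed compact set, for $\varphi\in C_c(0,\infty)$. ∎

**Lemma A.2.** *Let $S_{n,K}$ be the empirical CVaR at level $\alpha_n$ of $X_1,\dots,X_{Kn}$. For large $n$, all integers $K\ge1$ and all $1\le j\le\sqrt n$,*
$$\|S_{n,K}-c_n\|\le CK^{-\kappa}d(n)/\tau_n,\qquad\|D_{n,j}\|\le Cj^Cd(n)/\tau_n .$$

*Proof.* Let $\mathcal N_{n,K}(u)=K^{-1}\#\{i\le Kn:n\eta_i<u\}$. Write differences of quantiles as integrals against $\mu^F$. Fubini's theorem gives
$$\frac{\tau_n(S_{n,K}-c_n)}{d(n)}=\int\big[\mathcal N_{n,K}(u)\wedge\tau_n-u\wedge\tau_n\big]\mu_n(du)+\mathcal E_n, \tag{4}$$
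where $\mathcal E_n$ is the contribution of $\mu^F$ on $(\bar p,1)$.

Choose $p'\in(0,\bar p)$ with $1-\alpha_n\le p'$ for large $n$. For $w>\bar p$, Chernoff's bound gives $\mathbb P(\mathcal N_{n,K}(nw)\le np')\le(1-w)^{cKn}$. Also $\int_{(\bar p,1)}(1-w)\mu^F(dw)<\infty$ and $d(n)\ge cn^{\xi_-}$. By Minkowski's inequality, $\|\mathcal E_n\|\le Ce^{-cKn}$.

The variable $K\mathcal N_{n,K}(u)$ is binomial with mean $Ku$. The von Bahr–Esseen inequality and the variance bound give
$$\|\mathcal N_{n,K}(u)-u\|\le CK^{-\kappa}\min(u^{1/\gamma},u^{1/2}).$$
If $u\ge2\tau_n$, the integrand in (4) is bounded by $\tau_n$ and vanishes outside an event of probability at most $e^{-Ku/8}$. Its norm is therefore at most $CK^{-\kappa}\psi(u)$, where
$$\psi(u)=\begin{cases}u^{1/\gamma},&u\le1,\\ u^{1/2},&u>1,\ \tau=\infty,\\ e^{-u/32},&u>1,\ \tau<\infty.\end{cases}$$
By (3), $\int\psi\,d\mu$ converges uniformly over $\mu\in\mathcal M$. Minkowski's inequality proves the first bound.

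Up to a remainder bounded in the same way,
$$\tau_nD_{n,j}/d(n)=\int\mathbf 1\{1\le\mathcal N_{n,1}(u)\le j\}\,\mu_n(du).$$
The event has probability at most $u\wedge1$, and at most $e^{-u/8}$ when $u\ge2j$. Minkowski's inequality and (3) prove the second bound. ∎

Let $Z_n=\tau_n(S_n-c_n)/d(n)$, $Y_{n,i}=\Delta_{n,i}/d(n)$ and $z_n=\mathbb E|Z_n|$. When only the law of a sample of size $n$ matters, we realize the ordered $\eta_i$ as $\Gamma_i/\Gamma_{n+1}$.

**Lemma A.3.**

(i) *For each $\mu\in\mathcal M$, almost surely, the maps $Z(\cdot)$ and $Y_i(\cdot)$ on $\mathcal M$ are continuous at $\mu$. Each is bounded in $L^\gamma$ over $\mathcal M$, and hence continuous in $L^1$.*

(ii) *If $\mu_n\to\mu$ along a subsequence, then $Z_n\to Z(\mu)$ and $Y_{n,i}\to Y_i(\mu)$ in $L^1$ along it.*

(iii) *$z\asymp1$ on $\mathcal K$, and $s_n\asymp d(n)/\tau_n$.*

*Proof.* (i) Almost surely, $\mathcal N$ vanishes near $0$ and $\mathcal N(u)-u=O(u^{1/2+\varepsilon})$ at infinity for every $\varepsilon>0$. By (3), the part of $Z$ outside $[1/M,M]$ tends to zero uniformly on $\mathcal M$ as $M\to\infty$. The integrands are locally bounded and are continuous off the points $\Gamma_i$, which almost surely are not atoms of $\mu$. This proves continuity. The bounds in the proof of Lemma A.2 also hold for Poisson variables, which gives the $L^\gamma$ bounds.

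(ii) We have $\mathcal N_{n,1}(u)=\mathcal N(u\Gamma_{n+1}/n)$ for $u\le n$, and $\Gamma_{n+1}/n\to1$. So the integrand in (4) is locally bounded and converges locally uniformly off the points $\Gamma_i$. If $M$ and $1/M$ are not atoms of $\mu$, the integrals over $[1/M,M]$ converge almost surely. The rest is uniformly small in $L^\gamma$ by the bound involving $\psi$. Uniform integrability gives convergence in $L^1$. The same argument applies to $Y_{n,i}$, whose integrand is $\mathbf 1\{\mathcal N_{n,1}(u)=i\}$.

(iii) If $\tau<\infty$, then $\mathbb E[\mathcal N(u)\wedge\tau]<u\wedge\tau$ for all $u>0$, so $\mathbb EZ<0$. If $\xi_->0$, then $q(u)=\mu((u,\infty))$ is finite, and integration by parts gives
$$Z=\int_0^\tau\big[q(\Gamma_{\lceil u\rceil})-q(u)\big]du\quad(\tau<\infty),\qquad Z=\int_0^\infty q\,(d\mathcal N-du)\quad(\tau=\infty). \tag{5}$$
The last integral is nondegenerate. So $z>0$ in both cases, and compactness together with (i) and (ii) finishes the proof. ∎

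**Lemma A.4.** *There are numbers $\varepsilon_j\to0$, depending only on $\mathcal K$ and $\tau$, such that*
$$\limsup_n\ \mathbb E\big(|S_n-c_n|+2s_n-jD_{n,j}\big)_+/s_n\le\varepsilon_j . \tag{6}$$
*Every estimator $T$ satisfies*
$$|[T]_{n,j}-c_n|\le|T_n-c_n|+\big(|S_n-c_n|-jD_{n,j}\big)_+ , \tag{7}$$
*and hence $\bar r_N([T]_j,F)\le\bar r_N(T,F)+\varepsilon_j+o(1)$.*

*Proof.* The functions $\mu\mapsto\mathbb E(|Z|+2z-j\sum_{i\le j}Y_i)_+/z$ are continuous on $\mathcal K$. They decrease to zero, because $\sum_iY_i=\mu((\Gamma_1,\infty))>0$. By Dini's theorem their maxima $\varepsilon_j$ tend to zero, and Lemma A.3 gives (6). For (7), project both $T_n$ and $c_n$ onto the interval and use that projection is a contraction. ∎

**Remark A.1.** These proofs use $F$ only through (3), the fact that limit points lie in $\mathcal K$, and the bound on $\mathcal E_n$. All three hold uniformly over the family $F_{\theta,\mu}$. So Lemma A.3(ii) remains true if $F$ varies with $n$ in this family, and Lemmas A.2 and A.3(iii) hold uniformly over it.

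### A.2 Proof of Theorem 3.1

Let $\epsilon_j=(1-\xi)2^{-j}$. We will choose integers $t_j$ with $t_{j+1}>2^jt_j$. Put
$$A=\epsilon_1\text{ on }[1,t_1],\qquad A(t)=\epsilon_j(t/t_j)^{-1/j}\text{ on }[t_j,2^jt_j],\qquad A=\epsilon_{j+1}\text{ on }[2^jt_j,t_{j+1}].$$
Define $F$ by $U(1)=0$ and $tU'(t)=a(t)=\exp\int_1^t(\xi+A(x))\,dx/x$. Then $A$ has the stated properties and $F\in\mathrm{MDA}(H_\xi)$.

Let $F_j,U_j,a_j$ be obtained by holding $A$ at $\epsilon_j$ once it reaches that value. Then $F_j$ has an exact GPD tail, does not depend on $t_j,t_{j+1},\dots$, and agrees with $F$ up to $U(t_j)$.

*The targets are far apart.* We have $a\le a_j$ everywhere, and $a(t)/a_j(t)\le(t/(2^jt_j))^{-\epsilon_{j+1}}$ for $t\ge2^jt_j$. So there is an integer $K_j$, not depending on $t_1,t_2,\dots$, such that $a(t)\le j^{-2}a_j(t)$ for $t\ge K_jt_j/2$. Let $n_j=K_jt_j$. For $j\ge2$ and $n\ge n_j$,
$$U_j(n)-U(n)\ge\frac34\int_{n/2}^n\frac{a_j(t)}t\,dt\ge\frac38a_j(n),$$
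because $a_j(t)/t$ is decreasing. Let $\delta=(\tau\wedge1)/8$. Since $U_j-U$ is nonnegative and nondecreasing, for large $j$ and $n\ge n_j$,
$$\tau_n\big(c_n(F_j)-c_n(F)\big)\ge(\tau_n\wedge1)\big(U_j(n)-U(n)\big)\ge2\delta\,a_j(n).$$

*The samples are hard to distinguish.* Let $f,f_j$ be the densities and $\sigma=(1-F)/f$, $\sigma_j=(1-F_j)/f_j$. We have $\sigma'(U(t))=\xi+A(t)$, so $\xi\sigma_j\le\sigma\le\sigma_j$. Hence $1-F\le1-F_j$ and $f/f_j\le1/\xi$. The densities agree below $U(t_j)$, so $\int f^2/f_j\le1+1/(\xi t_j)$. By the Cauchy–Schwarz inequality, every event $B$ determined by $n\le jn_j$ observations satisfies
$$\mathbb P_F(B)^2\le e^{jK_j/\xi}\,\mathbb P_{F_j}(B).$$

*Choice of $t_j$.* Let $B_n=\{|T_n-c_n(F_j)|>\delta a_j(n)/\tau_n\}$. By hypothesis and Lemma A.3(iii), $\mathbb P_{F_j}(B_n)\to0$. Choose $t_j$ so large that this probability is at most $j^{-2}e^{-jK_j/\xi}$ for all $n\ge t_j$. For $n_j\le n\le jn_j$ we then have $\mathbb P_F(B_n)\le1/j$. Off $B_n$,
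$$|T_n-c_n(F)|\ge\delta a_j(n)/\tau_n\ge\delta j^2a(n)/\tau_n\ge cj^2s_n(F),$$
where $c$ does not depend on $j$. ∎

### A.3 Proof of Theorem 4.1

The measures $\pi_N$ live on the compact set $\mathcal M$ and their masses tend to one. Their limit points thus form a nonempty compact set of probability measures. By Lemma A.1, these are carried by $\mathcal K$.

Let $f$ be continuous on $\mathcal M$, and let $f_x$ be a continuous extension of $f\circ\Theta_x$ from $\mathcal K$ to $\mathcal M$. By Lemma A.1 and compactness, $f(\mu_t)-f(\mu_{\lfloor t\rfloor})\to0$ and $f(\mu_{xt})-f_x(\mu_t)\to0$. Since $dt/t$ is invariant under dilation,
$$\int f\,d\pi_N=\frac1{\log N}\int_{t_*}^Nf(\mu_t)\frac{dt}t+o(1)=\int f_x\,d\pi_N+o(1).$$
This proves stationarity. The first equality and Birkhoff's theorem for flows prove the claim about ergodic laws. Finally, the limit relation defining $\mathrm{MDA}(H_\xi)$ says that $\mu_t$ converges to the GPD profile. ∎

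### A.4 Proof of Theorem 5.1

*Accuracy of the scores.* Let $n\in I_m$, $B=m^{1/8}$ and $\delta_n=(|\tilde c_n-c_n|+|\tilde s_n-s_n|)/s_n$. Apply the von Bahr–Esseen inequality to the variables $|S_n^{(i)}-c_n|-s_n$. With Lemmas A.2 and A.3(iii), this gives $\mathbb E\delta_n\le C4^{-\kappa m}$. For every real $x$,
$$\left|\frac{|x-\tilde c_n|}{\tilde s_n}\wedge B-\frac{|x-c_n|}{s_n}\wedge B\right|\le3B\delta_n . \tag{8}$$
This is trivial if $\delta_n>1/2$. Otherwise, changing the numerator costs at most $\delta_n$ and changing the denominator costs at most $2B\delta_n$.

If $|T_n-S_n|\le J_mD_{n,J_m}$, then $\|T_n-c_n\|\le CJ_m^Cs_n$ by Lemma A.2. Hence
$$\mathbb E\big(|T_n-c_n|/s_n-B\big)_+\le CJ_m^CB^{1-\gamma}. \tag{9}$$
Let $\ell_{m,j}=\sum_{n\in I_m}|[T^j]_{n,j}-c_n|/(ns_n)$ be the true loss. Since $\sum_{n\in I_m}1/n\asymp m$, (8) and (9) give
$$\mathbb E\sum_{j\le J_m}|\hat\ell_{m,j}-\ell_{m,j}|=o(m). \tag{10}$$

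*The weighted average.* Fix $j$, and let $e_j$ be the $j$th unit vector. Once $J_m\ge j$, the contraction property of the projection gives
$$\langle w_m-e_j,\hat\ell_m\rangle\le\frac{m^{3/2}}2\big(|w_m-e_j|^2-|w_{m+2}-e_j|^2\big)+\frac{|\hat\ell_m|^2}{2m^{3/2}} .$$
Here $|w_m-e_j|^2\le2$ and $|\hat\ell_m|^2\le CJ_mm^{9/4}$. Sum by parts over odd and even $m\le M$ separately. The total is $O(J_MM^{7/4})$. By convexity, the true loss of the weighted average in round $m$ is at most $\langle w_m,\ell_m\rangle$. By (10), its expected loss over the first $M$ rounds is at most
$$\mathbb E\sum_{m\le M}\ell_{m,j}+o(M^2).$$

*Rounds that use $T^0$.* Apply the switching rule at the last such round $m\le M$. It shows that the scores $\hat L_m(T^0)$ over all such rounds sum to at most $M+CM^{9/8}$. By (7), the loss $x_n=|[T^0]_{n,J_m}-c_n|/s_n$ satisfies
$$x_n\le\frac{|T^0_n-c_n|}{s_n}\wedge B+\frac{(|S_n-c_n|-J_mD_{n,J_m})_+}{s_n}+(x_n-B)_+ .$$
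The last two terms have expectation $o(1)$ by (6) and (9), since $jD_{n,j}$ increases with $j$. With (8), the expected loss in these rounds is $o(M^2)$.

*Part (i).* If $N\in I_{M+1}$, then $\log N\asymp M^2$ and the incomplete round contributes $O(MJ_{M+1}^C)$. Losses are nonnegative, so we may add the bounds above. This gives
$$\bar r_N(\hat c,F)\le\bar r_N([T^j]_j,F)+o(1)\le\bar r_N(T^j,F)+\varepsilon_j+o(1).$$
Let $j\to\infty$ through the indices at which $T$ appears.

*Part (ii).* The hypothesis and (8) give $\mathbb E\hat L_m(T^0)=O(m^{-7/8})$. By Markov's inequality, the first case of Definition 5.1 applies with probability tending to one. The hypothesis and (6) show that, also with probability tending to one,
$$|T^0_n-S_n|\le|S_n-c_n|+s_n\le J_mD_{n,J_m}.$$
On both events $\hat c_n=T_n^0$. ∎

### A.5 Proof of Theorem 5.2

**Lemma A.5.** *$V(\pi)=\inf_{g\in\mathcal G}\int v(g,\mu)\,\pi(d\mu)$. In particular, $V$ is upper semicontinuous.*

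*Proof.* Let $\mu\sim\pi$ be independent of $\Gamma$. Since $z\asymp1$, it suffices to approximate any integrable $h(Y)$, with $h$ homogeneous, in $L^1$.

Let $W=Y_1+\dots+Y_l$. Since $\sum_iY_i>0$, the quantity $\mathbb E|h(Y)|\mathbf 1\{W=0\}$ is small for large $l$. On $\{W>0\}$ we have $h(Y)=Wh(Y/W)$. In $L^1$ of the finite measure $W\,d\mathbb P$, we can approximate $h(Y/W)$ by $\phi(Y_1/W,\dots,Y_k/W)$, with $k\ge l$ and $\phi$ bounded and continuous.

The function $W\phi(Y_1/W,\dots,Y_k/W)$, set to zero when $W=0$, is continuous and homogeneous on $[0,\infty)^k$. Approximate it uniformly on the simplex by rational polynomials. This proves the formula. Each $v(g,\cdot)$ is continuous by Lemma A.3, so $V$ is an infimum of continuous functions. ∎

Call $T$ *clipped* if, for some $j$, $|T_n-S_n|\le jD_{n,j}$ for all large $n$. Every $[T]_j$ and every $T^g$ is clipped. The next lemma uses a Hunt–Stein type reduction to equivariant rules.

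**Lemma A.6.** *Let $\mu\sim\pi$ with $\pi$ stationary, and let $\theta$ be independent of $\mu$ with a positive density. If $T$ is clipped, then*
$$\liminf_n\mathbb E\,r_n(T,F_{\theta,\mu})\ge V(\pi).$$

*Proof.* Generate the sample from $(\theta,\mu)$, the variables $\Gamma_i/\Gamma_{n+1}$ and a uniform random permutation, all independent. Let $\Xi_n$ consist of the permutation and of the vector of all $n-1$ spacings divided by its sum. Let
$$\Lambda_n=\big(X_{(1,n)},\ X_{(n-\lfloor n/\lambda\rfloor,n)}-X_{(1,n)}\big).$$
Then $\Lambda_n=(\theta_1+e_n\theta_2,\ f_n\theta_2)$, where $e_n,f_n$ depend only on $(\mu,\Gamma)$. By stationarity, the probability that $\mu$ has an atom at $x$ does not depend on $x$. By Fubini's theorem it is zero. Taking $x=1$ and $x=1/\lambda$ shows that $e_n\to0$ and $f_n\to1$ almost surely.

When $f_n>0$, the pair $(\Xi_n,\Lambda_n)$ determines the sample. Therefore
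$$\frac{|T_n-c_n|}{s_n}=\frac{\big|Z_n-(Y_{n,1}+\dots+Y_{n,j})\,\phi_n(\Xi_n,\Lambda_n)\big|}{z_n} \tag{11}$$
for a measurable function $\phi_n$ with $|\phi_n|\le j$. This expression depends on $\theta$ only through $\Lambda_n$. It is dominated by $(|Z_n|+j\sum_{i\le j}Y_{n,i})/z_n$, which is uniformly integrable by Remark A.1.

Given $(\mu,\Gamma)$, the law of $\Lambda_n$ is the image of the law of $\theta$ under a linear map tending to the identity. Since $\theta$ has a density, the total variation distance between the two laws tends to zero. We may thus replace $\Lambda_n$ by $\theta$ in (11), changing the expectation by $o(1)$. For fixed $\theta$ and a fixed permutation, the term subtracted from $Z_n$ is then $h_n(Y_n)$. Here $h_n$ is homogeneous, depends on the first $n-1$ coordinates, and satisfies $|h_n(y)|\le j(y_1+\dots+y_j)$.

Put $\nu_n=\Theta_{\Gamma_{n+1}}\mu$. By stationarity, $\nu_n$ has law $\pi$ given $\Gamma$, so it is independent of $\Gamma$. For all $i<n$ we have the exact identity
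$$Y_{n,i}=\rho_nY_i(\nu_n),\qquad\rho_n=\int\varphi_0(u\Gamma_{n+1}/n)\,(\Theta_n\mu)(du).$$
Fix $\mu$. Every subsequence has a further subsequence along which $\Theta_n\mu$ converges, and then $\nu_n$ converges almost surely to the same limit. By Lemma A.3, $Z_n-Z(\nu_n)$, $z_n-z(\nu_n)$ and $\rho_n-1$ all tend to zero in probability. The same then holds for random $\mu$. By uniform integrability, the expectation of (11) equals
$$\mathbb E\,\frac{|Z(\nu_n)-h_n(Y(\nu_n))|}{z(\nu_n)}+o(1).$$
Conditionally on $\theta$ and the permutation, the first term is at least $V(\pi)$ by Definition 4.3. ∎

**Proof of Theorem 5.2.** The maxima exist by compactness and Lemma A.5.

(i) Choose $N_k$ such that $\bar r_{N_k}(\hat c,F)\to R(\hat c,F)$ and $\pi_{N_k}\to\pi\in\Pi(F)$. Let $g\in\mathcal G$, and extend $v(g,\cdot)$ continuously to $\mathcal M$. Since $r_n(T^g,F)=\mathbb E|Z_n-g(Y_n)|/z_n$, Lemma A.3 gives $r_n(T^g,F)-v(g,\mu_n)\to0$. Hence
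$$\bar r_N(T^g,F)=\int v(g,\cdot)\,d\pi_N+o(1). \tag{12}$$
Theorem 5.1 and Lemma A.5 now give $R(\hat c,F)\le V(\pi)$.

(ii) The tangent laws of any $F\in\mathcal F(\Omega)$ are carried by $\Omega$, so (i) gives the upper bound. Conversely, let $\pi$ be stationary with $\pi(\Omega)=1$, and draw $F=F_{\theta,\mu}$ as in Lemma A.6. Then $F\in\mathcal F(\Omega)$. For any $T$ and $j$, the risks $r_n([T]_j,F)$ are uniformly bounded for large $n$, by Remark A.1. The reverse Fatou lemma and Lemma A.6 give $\mathbb ER([T]_j,F)\ge V(\pi)$. By Lemma A.4, $\mathbb ER(T,F)\ge V(\pi)-\varepsilon_j$. Let $j\to\infty$.

(iii) By (i) and Theorem 4.1, $R(\hat c,F)\le V(\pi)$ almost surely. It remains to prove the lower bound, which then applies to $\hat c$ as well. Suppose it fails for $T$. By Lemma A.4 there are $j$ and $\varepsilon>0$ such that $B=\{R([T]_j,F)\le V(\pi)-\varepsilon\}$ has positive probability.

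The infinite sample determines $F$, so $\mathbb P(B\mid X_1,\dots,X_n)\to\mathbf 1_B$ almost surely. Let $T'_n=[T]_{n,j}$ if this conditional probability exceeds $1/2$, and $T'_n=T^g_n$ otherwise. Then $T'$ is clipped, and by uniform integrability
$$\mathbb Er_n(T',F)=\mathbb E\big[\mathbf 1_Br_n([T]_j,F)+\mathbf 1_{B^c}r_n(T^g,F)\big]+o(1).$$
Average over $n$, and apply Lemma A.6, the reverse Fatou lemma and (12):
$$V(\pi)\le\mathbb P(B)\,(V(\pi)-\varepsilon)+\mathbb P(B^c)\int v(g,\cdot)\,d\pi .$$
Taking the infimum over $g$ gives a contradiction. ∎

### A.6 Proof of Theorem 6.1

Throughout, $\mu\sim\pi$ is independent of $\Gamma$.

**(i)** We show that it pays to reduce SA when the maximum is exceptionally large. Uniformly on $\mathcal K$,
$$c\min(u^{-\xi_-},u^{-\xi_+})\le q(u)\le C\max(u^{-\xi_-},u^{-\xi_+}).$$
By (5), $Z\ge(\tau\wedge1)q(\Gamma_1)-H$. Here $H=C$ if $\tau<\infty$, and $H=C+|\int_1^\infty q\,(d\mathcal N-du)|$ if $\tau=\infty$. In the second case $q$ is bounded and square integrable on $[1,\infty)$, uniformly in $\mu$. So $H$ has moments of all orders.

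Let $W=\sum_{i\ge2}Y_i=q(\Gamma_2)$, so that $1/W\le C(1+\Gamma_2)$. Let
$$h(Y)=W\,\mathbf 1\{Y_1+W>MW\},$$
which is homogeneous and integrable. Note that $Y_1+W=q(\Gamma_1)$. The event $\{\Gamma_1<(CM)^{-1/\xi_-},\ 1\le\Gamma_2\le2\}$ shows that $\mathbb Eh\ge cM^{-1/\xi_-}$.

If $h>0$ and $Z\le0$, then $H/W>(\tau\wedge1)M$, and in particular $h\le H$ for large $M$. Since $H$ and $H/W$ have all moments, $\mathbb E[h\mathbf 1\{Z\le0\}]$ decays faster than any power of $M$. The right derivative of $\varepsilon\mapsto\mathbb E[|Z-\varepsilon h|/z]$ at zero is
$$-\mathbb E[h/z]+2\,\mathbb E[h\mathbf 1\{Z\le0\}/z].$$
This is negative for large $M$, so $V(\pi)<1$.

**(ii)** We recover first the profile, then the scale, and then $Z$.

*The profile.* For $\varphi\in C_c^1(0,\infty)$ let
$$G_k=\int\varphi\,d(\Theta_{e^{-k}}\mu),\qquad\hat G_k=\frac{\sum_i\varphi(e^{-k}i)Y_i}{\sum_i\varphi_0(e^{-k}i)Y_i}.$$
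We have $\sum_i\varphi(e^{-k}i)Y_i=\int\varphi(e^{-k}\mathcal N(u))\mu(du)$ and $\mathcal N(u)-u=O(u^{2/3})$ almost surely. So this sum differs from $\int\varphi(e^{-k}u)\mu(du)$ by $O(e^{-k/3})\,b_\mu(e^{-k})$. The same holds for $\varphi_0$, and $\int\varphi_0(e^{-k}u)\mu(du)\ge b_\mu(e^{-k})$. Hence $\hat G_k-G_k=O(e^{-k/3})$ almost surely.

The function $x\mapsto\sum_{k\ge0}\pi(|G_0-x|\le e^{-k/4})$ is Lebesgue integrable, so it is finite for almost every $x$. Fix such an $x$, and let $B_k=\mathbf 1\{G_k>x\}$ and $\hat B_k=\mathbf 1\{\hat G_k>x\}$. By stationarity and the Borel–Cantelli lemma, almost surely $\hat B_k=B_k$ for all large $k$.

Since $\pi$ has zero entropy, the conditional entropy of $B_0$ given $B_1,B_2,\dots$ is zero. By stationarity and induction, for every $k$ there is a measurable $f_k$ with $B_0=f_k(B_k,B_{k+1},\dots)$ almost surely. Therefore
$$B_0=\lim_kf_k(\hat B_k,\hat B_{k+1},\dots)\quad\text{almost surely}.$$
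Countably many such pairs $(\varphi,x)$ determine $\mu$, and $\hat G_k$ is unchanged when $Y$ is rescaled. So $\mu=\Phi(Y)$ almost surely, for a measurable scale-invariant map $\Phi$ into $\mathcal K$.

*The scale.* Here and below, a limit is set to zero where it does not exist in $\mathbb R$. The function
$$\sigma(y)=\lim_k\frac{\sum_i\varphi_0(e^{-k}i)\,y_i}{\int\varphi_0(e^{-k}u)\,\Phi(y)(du)}$$
is homogeneous. By the estimate above, $\sigma(Y)=1$ almost surely.

*The error.* Let $\chi$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k(u)=(u\wedge\tau)\chi(u/k)$ and
$$h(y)=\lim_k\Big[\sum_i\chi_k(i)\,y_i-\sigma(y)\int\chi_k\,d\Phi(y)\Big].$$
This function is homogeneous. At $y=Y$ the bracket equals $\int[\chi_k(\mathcal N(u))-\chi_k(u)]\mu(du)$.

For large $k$, this integrand agrees with that of $Z$ on $(0,k/2]$ and vanishes beyond $3k$. In between, it is $O(k^{1/2+\varepsilon})$ if $\tau=\infty$ and $O(k^{-1/2+\varepsilon})$ if $\tau<\infty$, while $\mu((k/2,3k])=O(k^{-\xi_-})$. Since $\xi_->1/2$ in the first case and $\xi_->-1/2$ in the second, this part tends to zero. Thus $h(Y)=Z$ almost surely, and $V(\pi)=0$.

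**(iii)** For $\xi>-1/2$, apply (ii) with $\xi_\pm=\xi$. Now let $\xi\le-1/2$ and $x_i=\Gamma_i^{|\xi|}$. Up to a common constant factor, $Y_i=x_{i+1}-x_i$ and
$$Z=\int_0^\tau\big(u^{|\xi|}-x_{\lceil u\rceil}\big)du .$$
So $Z+\tau x_1$ is a function of $Y$. The construction of $\sigma$ above did not use $\xi_->-1/2$, and $\sigma(y)f(y/\sigma(y))$ is homogeneous for any $f$. Hence $V(\pi)=0$ if and only if $x_1$ is almost surely a function of $Y$.

If $\xi=-1/2$, then almost surely
$$\sqrt k-(Y_1+\dots+Y_{k-1})=x_1-\frac{\Gamma_k-k}{2\sqrt k}+o(1).$$
Along $k=2^l$, the centered fractions have covariances $2^{-|l-l'|/2}/4$. Averages of the left side over $l$ therefore converge to $x_1$ in probability, and $V(\pi)=0$.

If $\xi<-1/2$, the points $x_i$ form a Poisson process with intensity $\iota(x)\propto x^{1/|\xi|-1}\mathbf 1\{x>0\}$. We have $\int(\sqrt{\iota(x-1)}-\sqrt{\iota(x)})^2dx<\infty$, since the integrand is locally integrable and $O(x^{1/|\xi|-3})$ at infinity. So the law of $(x_i+1)$ is absolutely continuous with respect to that of $(x_i)$. The two processes have the same spacings. An almost sure identity $x_1=f(Y)$ would then imply $x_1+1=f(Y)$, which is impossible. ∎

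### A.7 Proof of Theorem 6.2

If $\omega$ has zero entropy, then so does $\Theta_\beta$, and hence so does $\Theta_e$ by Abramov's formula. Theorem 6.1(ii) gives $V(\pi)=0$.

Conversely, suppose $V(\pi)=0$. By homogeneity we may work with the unnormalized measure (2). Then $Z$ is an $L^1$ limit of functions of $Y$. It is therefore almost surely a function of the point process $\mathcal P=\{q(\Gamma_i)\}$.

Choose $k$ with $\beta^{1-k}\le\tau\wedge1$, so that $u_k\le\tau$. Let $\mathcal H$ be the $\sigma$-field generated by $\zeta$ and $(\omega_i)_{i<k}$. It determines $q$ on $[u_k,\infty)$. Let $E=\int_0^{u_k}q(u)\,du$. By (5), $Z+E$ is determined by $\mathcal P$ and $\mathcal H$. For $\tau=\infty$ this uses
$$Z=\lim_{v\to\infty}\Big[\sum_{x\in\mathcal P,\ x>q(v)}x-\int_0^vq(u)\,du\Big].$$
Hence $E$ is almost surely determined by $\mathcal P$ and $\mathcal H$.

Given $(\zeta,\omega)$, the process $\mathcal P$ is Poisson. Its intensity on $(0,q(u_k)]$ is determined by $\mathcal H$. On $(q(u_k),\infty)$ it has a positive density and finite total mass $u_k$. Given $\mathcal H$, the laws of $\mathcal P$ for different values of $(\omega_i)_{i\ge k}$ are therefore equivalent. A function of $\mathcal P$ cannot be almost surely equal to different constants under equivalent laws. So $E$ is $\mathcal H$-measurable up to a null set.

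Finally,
$$E=u_kq(u_k)+\int_0^{u_k}u\,\mu(du)=u_kq(u_k)+C(\zeta)\sum_{i\ge k}\omega_i\,\beta^{-(1-\xi)i},\qquad C(\zeta)>0 .$$
Since $\beta^{-(1-\xi)}<1/2$, the sum determines $\omega_k$. As $\zeta$ is independent of $\omega$, the symbol $\omega_k$ is almost surely a function of $(\omega_i)_{i<k}$. Thus $\omega$ has zero entropy. ∎
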